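# A short proof of the quantum reverse Shannon theorem with side information, with applications to rate distortion coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Datta, Hsieh and Winter determined the rates of quantum communication and entanglement needed to simulate a finite-dimensional channel on a tensor-power input when the receiver holds quantum side information (QSI). We give a short proof of this reverse Shannon theorem, with and without feedback, that invokes no earlier coding theorem. The direct part uses one random vector, a superposition of eigenvectors with random phases, and two applications of Uhlmann's theorem. It needs no Haar average, no preliminary compression and no recycling of entanglement. We also give short proofs of the same authors' rate distortion formulas for a classical side channel, and for asymptotically undisturbed QSI with or without entanglement. The entanglement-assisted formula is obtained at every distortion, as are the two regularized formulas for the entanglement fidelity measure. For a general distortion observable, we obtain the regularized formulas at every distortion except the least feasible one, where we obtain their right limits.

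## I. Introduction

Schumacher's theorem identifies the von Neumann entropy as the cost of transmitting a memoryless quantum source faithfully [2]. Quantum rate distortion theory, begun by Barnum [3], asks how far this cost drops when some error per symbol is tolerated. Devetak and Berger answered the question for an isotropic qubit source with free classical communication [4]. Datta, Hsieh and Wilde treated general sources [5], by choosing a channel of acceptable distortion and simulating it in the manner of the quantum reverse Shannon theorem [6].

Wilde, Datta, Hsieh and Winter [1] carried this approach over to further auxiliary resources. They expressed the classically assisted rate distortion function through the regularized entanglement of formation. They also proved a reverse Shannon theorem for a receiver with QSI, and derived two rate distortion theorems from it.

The direct part of their reverse Shannon theorem is an appeal to quantum state redistribution, and that is where most of its difficulty lies. Devetak and Yard established state redistribution using decoupling, a pretty-good measurement and coherent communication [7], [8]. Oppenheim reduced it to two uses of coherent state merging [9].

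The simplest proof known to us is that of Ye, Bai and Wang [10], whose scheme also appears in later treatments [11], [12]. It compresses the system to be sent, applies a Haar-random unitary, splits the result into three factors, and uses the decoupling theorem and Uhlmann's theorem twice each. The protocol consumes and generates entanglement at the same time. Running it with only the net amount, or with none, takes a further recycling argument, the cancellation lemma of [13]. Protocols based on convex splitting [14] address the communication cost, and do not attain the optimal entanglement rate needed here.

We give an elementary construction that avoids these steps, and use it to prove the reverse Shannon theorem of [1] from standard facts about entropy and fidelity.

## II. Summary of Results

Our main result is a new proof of the reverse Shannon theorem with QSI, [1, Theorems 13 and 14], stated below as Theorem 8. It covers every source state and channel, both types of simulation, and entanglement rates of either sign.

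The idea is to write down the global state at the moment the message is in transit. We trace out the system to be sent, append a maximally mixed message register, and superpose the eigenvectors of the resulting state with random phases. A second-moment computation shows that this vector has nearly the initial marginal outside Alice's laboratory, and nearly the final marginal outside Bob's. Uhlmann's theorem then supplies the encoder and the decoder.

In [10], the message and entanglement registers are tensor factors of a typical subspace, so the product of their dimensions is fixed. Here their dimensions can be chosen freely. The protocol can therefore be made only to consume entanglement or only to generate it, and nothing has to be recycled.

Several ingredients come from earlier work. Applying Uhlmann's theorem on both sides of one intermediate state is the scheme of [10]. The second-moment computation is the one behind the equilibration theorem of Linden, Popescu, Short and Winter [15]. Random-phase and Gaussian vectors have served as codes for quantum channels [16], [17]. Our contribution is the choice of intermediate state. The converses with QSI shorten the arguments of [1]. They keep its use of Uhlmann's theorem, and its two entropy bounds, which for state redistribution go back to Luo and Devetak [18].

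We also prove the rate distortion theorems [1, Theorems 10, 16 and 17], as Theorems 5, 10 and 11. For the classical side channel our proof is a streamlined form of familiar arguments [4], [19], and the converse reduces to a remark about Schmidt rank, in the spirit of [20].

One qualification concerns the two regularized rate distortion formulas. They are stated in [1] for all distortions $D$. The converses there take the map at block length $n$ to have distortion at most $D$, whereas the definition of achievability provides only $D+o(1)$. Those arguments therefore give the right limit of the formula. We show that this limit is the rate distortion function, and that it equals the formula except possibly at the least feasible distortion $D_0$. For entanglement fidelity we prove equality at $D_0$ as well. We do not prove equality at $D_0$ for an arbitrary distortion observable. Khanian and Winter meet the same issue in a related problem [21]. It does not affect Theorems 8 and 11.

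Section III lists the standard facts we use, and Section IV sets up rate distortion coding. Section V treats the classical side channel. Section VI, which does not depend on Section V, contains the main proof and its consequences. Section VII concludes.

## III. Notations and Definitions

All systems are finite-dimensional, $|X|$ is the dimension of $X$, and logarithms are binary. We write $\psi=|\psi\rangle\langle\psi|$ for a vector $|\psi\rangle$, and indicate marginals by subscripts. The maximally mixed state is $\pi$, and $\Phi$ is a maximally entangled state. For sequences of states, $\rho\approx\sigma$ means that $\|\rho-\sigma\|_1\to0$ as the block length grows.

With $H$ the von Neumann entropy, we put $H(X|Y)=H(XY)-H(Y)$ and $I(X;Y|Z)=H(X|Z)-H(X|YZ)$. We use the bound $|H(XY)-H(X)|\le\log|Y|$ and strong subadditivity. The latter implies that conditional entropy is concave and does not increase under further conditioning. The entanglement of formation is

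$$E_F(\omega_{XY})=\min\sum_x p_x\,H(Y)_{\psi_x},$$

where the minimum is over decompositions $\omega=\sum_xp_x\psi_x$ into pure states.

We need three further standard facts.

**Lemma 1 (Uhlmann [22]; see [13, Lemma 2.2]).** *Let $\alpha_{YZ}$ and $\beta_{YZ'}$ be pure states with $\|\alpha_Y-\beta_Y\|_1\le\varepsilon$. There is a channel $\Lambda_{Z\to Z'}$ with $\|\Lambda(\alpha)-\beta\|_1\le2\sqrt\varepsilon$. If $|Z'|\ge|Z|$, it can be taken to be an isometry.*

In particular, every extension of $\alpha_Y$, pure or mixed, can be obtained exactly from $\alpha$ by a channel on $Z$.

**Lemma 2 (Typical projectors [2]).** *For a state $\rho$ and $\delta>0$, there are projectors $P_n$ with*

$$\operatorname{Tr}P_n\rho^{\otimes n}\to1,\qquad \operatorname{rank}P_n\le2^{n(H(\rho)+\delta)},\qquad P_n\rho^{\otimes n}P_n\le2^{-n(H(\rho)-\delta)}\mathbb 1 .$$

**Lemma 3 (Fannes [23]).** *If $\rho\approx\sigma$ on systems of dimension $2^{O(n)}$, then $H(\rho)-H(\sigma)=o(n)$.*

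## IV. Quantum Rate Distortion

The source is a pure state $\phi_{RAB}$. Alice holds $A$, Bob holds the side information $B$, which may be trivial, and $R$ is an inaccessible reference. A code of length $n$ starts from $\phi^{\otimes n}$. Alice applies a channel and sends a quantum system $W$. Bob then applies a channel that produces $B'^n$ and returns $B^n$.

Fix a distortion observable $\Delta\ge0$ on $RBB'$; observables on $RB'$ alone are included. For a state $\omega$ on $R^nB^nB'^n$, let

$$\bar\omega=\frac1n\sum_{i=1}^n\omega_{R_iB_iB'_i},\qquad \bar d(\omega)=\operatorname{Tr}\Delta\bar\omega .$$

Note that $\omega\approx\omega'$ implies $\bar d(\omega)-\bar d(\omega')\to0$. For a channel $\mathcal N:A^k\to B'^k$ we write $\bar d(\mathcal N)=\bar d(\mathcal N(\phi^{\otimes k}))$. Let $D_0$ be the minimum of $\bar d(\mathcal N)$ over channels with $k=1$. The *entanglement fidelity* measure is the case $B'\cong A$ and $\Delta=\mathbb 1-\phi$, for which $D_0=0$.

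The chain rule, strong subadditivity and concavity give

$$H(R^n|B^nB'^n)_\omega\le\sum_iH(R_i|B_iB_i')_\omega\le nH(R|BB')_{\bar\omega}.\tag{1}$$

A pair $(Q,D)$ is *achievable* if there are codes with $\limsup_n\frac1n\log|W|\le Q$ whose outputs satisfy $\limsup_n\bar d\le D$. For each choice of auxiliary resources, the rate distortion function at $D$ is the infimum of such $Q$, with $\inf\emptyset=\infty$.

Two routine remarks apply throughout. A diagonal choice of codes shows that sets of achievable pairs are closed, so rate distortion functions are right-continuous. Also, it suffices to construct codes whose lengths are multiples of a fixed $k$, since Alice can process the leftover copies locally and send the outputs using $O(1)$ qubits.

Both regularized formulas have the following form. Let $c$ assign a finite cost $c(\mathcal N)\ge0$ to every channel $\mathcal N:A^k\to B'^k$, with $c(\mathcal N\otimes\mathcal M)\le c(\mathcal N)+c(\mathcal M)$. Define

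$$f(D)=\lim_{k\to\infty}\frac1k\ \inf_{\mathcal N:\ \bar d(\mathcal N)\le D}c(\mathcal N).\tag{2}$$

By subadditivity, the limit exists and equals the infimum over $k$. The function $f$ is nonincreasing, and we denote its right limit at $D$ by $f(D^+)$.

**Lemma 4.** *If $D\ne D_0$, then $f(D^+)=f(D)$.*

**Proof.** For $\omega=\mathcal N(\phi^{\otimes k})$, the state $\bar\omega$ extends $\phi_{RB}$. By Lemma 1 it is the output of a single-copy channel, so $\bar d(\mathcal N)\ge D_0$. Hence both sides are infinite when $D<D_0$.

Let $D>D_0$, let $\mathcal N_0$ attain $D_0$, and put $\eta=(D-D_0)/m$. If $\mathcal N$ acts on $k$ copies and $\bar d(\mathcal N)\le D+\eta$, then $\mathcal N^{\otimes(m-1)}\otimes\mathcal N_0^{\otimes k}$ has distortion at most $D$. Thus $f(D)\le f(D+\eta)+c(\mathcal N_0)/m$. Now let $m\to\infty$. ∎

## V. Classically-Assisted Quantum Rate Distortion

In this section $B$ is trivial, and Alice may send any amount of classical information along with $W$. Denote the rate distortion function by $R^q_\to$. Let $f_F$ be the function (2) for the cost $c(\mathcal N)=E_F(\mathcal N(\phi^{\otimes k}))$.

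**Theorem 5.** *For all $D\ge0$, $R^q_\to(D)=f_F(D^+)$. This equals $f_F(D)$ if $D\neq D_0$, and for every $D\ge 0$ if distortion is measured by entanglement fidelity.*

**Proof.** For achievability, fix $\mathcal N$ on $k$ copies with $\bar d(\mathcal N)\le D$. Take an optimal decomposition $\omega=\mathcal N(\phi^{\otimes k})=\sum_xp_x\psi_x$ and a number $r>E_F(\omega)$. By Lemma 1, Alice can locally turn $\phi^{\otimes k}$ into $\sum_xp_x\psi_x\otimes|x\rangle\langle x|$. She does so on $m$ blocks and announces $x^m$. The state is then $\psi_{x^m}=\bigotimes_i\psi_{x_i}$.

Let $P_{x^m}$ project onto the eigenvectors of her marginal whose eigenvalues are at least $2^{-mr}$. Its rank is at most $2^{mr}$. She measures this projector and sends its range through $W$, sending an arbitrary state if the measurement fails. Bob embeds the range back into $B'^{km}$.

Write $q(x^m)$ for the success probability, and $\lambda(j|x)$ for the eigenvalues of Alice's marginal of $\psi_x$. Then

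$$\mathbb E\,q=\Pr\Big[-\sum_{i=1}^m\log\lambda(j_i|x_i)\le mr\Big],$$

where the pairs $(x_i,j_i)$ are independent with law $p_x\lambda(j|x)$. The mean of $-\log\lambda$ is $E_F(\omega)<r$, so $\mathbb E\,q\to1$ by the law of large numbers. Given $x^m$, the output has overlap at least $q^2$ with $\psi_{x^m}$, and so lies within $2\sqrt{1-q^2}$ of it in trace norm. On averaging, the output is $\approx\omega^{\otimes m}$. This proves $R^q_\to\le f_F$, and right-continuity gives $R^q_\to(D)\le f_F(D^+)$.

For the converse, any code implements a channel $\sum_y\mathcal D_y\circ\mathcal E_y$. Here $y$ is the classical message, $\{\mathcal E_y\}$ is an instrument with output $W$, and $\mathcal D_y$ is a channel on $W$. This channel has Kraus operators that factor through $W$. Its output $\omega$ is therefore a mixture of pure states of Schmidt rank at most $|W|$, and

$$\log|W|\ge E_F(\omega)\ge n f_F(\bar d(\omega)).$$

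Letting $n\to\infty$ gives $R^q_\to(D)\ge f_F(D^+)$. The last sentence of the theorem follows from Lemma 4 and the Appendix. ∎

## VI. Channel Simulation and Rate Distortion with Quantum Side Information

### A. Quantum State Redistribution by Random Phases

Write the spectral decomposition of a state as $\sigma=\sum_j|v_j\rangle\langle v_j|$, with the eigenvalues absorbed into the orthogonal vectors $|v_j\rangle$. The *random-phase vector* of $\sigma$ is

$$|\chi\rangle=\sum_jz_j|v_j\rangle,$$

where the $z_j$ are independent and uniform on the unit circle. It is a unit vector, and $\mathbb E\chi=\sigma$. The next lemma is a truncated form of the estimate in [15].

**Lemma 6.** *Let $|\chi\rangle$ be the random-phase vector of $\sigma_{XY}$. Let $P$ on $X$ and $\Pi$ on $Y$ be projectors with*

$$P\sigma_XP\le\lambda\mathbb 1,\qquad\operatorname{rank}\Pi\le r,\qquad\operatorname{Tr}(P\otimes\Pi)\sigma\ge1-\varepsilon .$$

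*Then $\mathbb E\|\chi_Y-\sigma_Y\|_1\le\sqrt{r\lambda}+4\sqrt\varepsilon$.*

**Proof.** Put $T=P\otimes\Pi$, $\chi'=T\chi T$, $\sigma'=T\sigma T$ and $|u_j\rangle=T|v_j\rangle$. Then

$$\chi'-\sigma'=\sum_{j\ne l}z_j\bar z_l\,|u_j\rangle\langle u_l| .$$

The random variables $z_j\bar z_l$ with $j\neq l$ are orthonormal. Therefore

$$\mathbb E\|\chi'_Y-\sigma'_Y\|_2^2=\sum_{j\ne l}\big\|\operatorname{Tr}_X|u_j\rangle\langle u_l|\big\|_2^2=\sum_{j\ne l}\operatorname{Tr}\big[(u_j)_X(u_l)_X\big]\le\operatorname{Tr}\big[(\sigma'_X)^2\big]\le\lambda .$$

The second equality is the identity $\|MN^\dagger\|_2^2=\operatorname{Tr}[M^\dagger M\,N^\dagger N]$ for the coefficient matrices of the two vectors. The last inequality uses $\sigma'_X\le P\sigma_XP$ and $\operatorname{Tr}\sigma'\le1$. Since $\chi'_Y-\sigma'_Y$ has rank at most $r$, Cauchy–Schwarz gives $\mathbb E\|\chi'_Y-\sigma'_Y\|_1\le\sqrt{r\lambda}$.

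The error caused by the projection satisfies

$$\|\sigma-\sigma'\|_1\le\mathbb E\|\chi-\chi'\|_1\le2\,\mathbb E\big\|(\mathbb 1-T)|\chi\rangle\big\|\le2\sqrt{\operatorname{Tr}(\mathbb 1-T)\sigma}\le2\sqrt\varepsilon .$$

The triangle inequality completes the proof. ∎

We account for entanglement as follows. A protocol may start with a pure state on $K'K$, where $|K'|=|K|$ and Bob holds $K$. It may also produce $\Phi_{LL'}$, uncorrelated with its other outputs, where Alice holds $L$. A sequence of protocols has *rates* $(Q,E)$ if $|K|$ and $|L|$ are $2^{O(n)}$ and

$$\limsup_n\frac1n\log|W|\le Q,\qquad\limsup_n\frac1n\log\frac{|K|}{|L|}\le E .$$

We now prove the direct part of the Devetak–Yard theorem.

**Theorem 7 (State redistribution).** *Let $\psi_{RACB}$ be pure, with $AC$ held by Alice and $B$ by Bob. Suppose that*

$$Q>\tfrac12I(R;C|B)_\psi,\qquad Q+E>H(C|B)_\psi .$$

*Then there are protocols of rates $(Q,E)$ that take $\psi^{\otimes n}\otimes\Phi_{K'K}$ to a state $\approx\psi^{\otimes n}\otimes\Phi_{LL'}$ in which Bob holds $C^n$. If $E\le0$, then $K$ is trivial.*

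**Proof.** Purity gives $I(R;C|B)=H(C|B)+H(C|A)$. The hypotheses thus allow us to choose $e\le E$ with

$$H(C|B)-Q<e<Q-H(C|A).\tag{3}$$

Take $|W|=\lceil2^{nQ}\rceil$, $|K|=\lceil2^{n\max(e,0)}\rceil$ and $|L|=\lceil2^{n\max(-e,0)}\rceil$. Let $|\chi\rangle$ be the random-phase vector of

$$\sigma=\psi_{RAB}^{\otimes n}\otimes\pi_K\otimes\pi_L\otimes\pi_W .$$

We apply Lemma 6 across two cuts. Each time, $P$ and $\Pi$ are the typical projectors of the source systems in $X$ and $Y$, tensored with the identity on the added registers. Then $\varepsilon\to0$, because $\mathbb 1-P\otimes\Pi\le(\mathbb 1-P)\otimes\mathbb 1+\mathbb 1\otimes(\mathbb 1-\Pi)$. Using $H(RB)-H(A)=H(C|A)$ and $H(RA)-H(B)=H(C|B)$, Lemma 2 gives

$$
\begin{aligned}
Y=R^nB^nK,\quad X=A^nLW&:\qquad r\lambda\le2\cdot2^{n(H(C|A)+e-Q+2\delta)},\\
Y=R^nA^nL,\quad X=B^nKW&:\qquad r\lambda\le2\cdot2^{n(H(C|B)-e-Q+2\delta)}.
\end{aligned}
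$$

By (3), both exponents are negative for small $\delta$. The sum of the two expected errors tends to zero, so we can fix the phases for each $n$ in such a way that

$$\chi_{R^nB^nK}\approx\psi_{RB}^{\otimes n}\otimes\pi_K,\tag{4}$$

$$\chi_{R^nA^nL}\approx\psi_{RA}^{\otimes n}\otimes\pi_L.\tag{5}$$

The right side of (4) is the marginal of the initial pure state outside Alice's laboratory. By Lemma 1, she has a channel $A^nC^nK'\to A^nLW$ after which the global state is $\approx\chi$. She applies it and sends $W$.

The right side of (5) is the marginal of the target pure state outside Bob's laboratory. By Lemma 1, he has a channel $B^nKW\to B^nC^nL'$ that takes $\chi$ to a state $\approx\psi^{\otimes n}\otimes\Phi_{LL'}$. Channels contract the trace norm, so the total error is at most the sum of these two errors. ∎

### B. The Reverse Shannon Theorem with Quantum Side Information

Let $\mathcal N:A\to B'$ be a channel with isometric extension $U:A\to B'G$, and put $|\psi\rangle_{RBB'G}=U|\phi\rangle$. A *non-feedback simulation* takes $\phi^{\otimes n}$ to a state $\approx\psi_{RBB'}^{\otimes n}\otimes\Phi_{LL'}$ in which Bob holds $B^nB'^n$. A *feedback simulation* produces a state $\approx\psi^{\otimes n}\otimes\Phi_{LL'}$ in which, in addition, Alice holds $G^n$.

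For a pure state $\tau$ on $R^kB^kB'^kG_AG_B$, define

$$J_E(\tau)=\max\Big\{\tfrac12I(R^k;B'^kG_B|B^k)_\tau,\ \ H(B'^kG_B|B^k)_\tau-kE\Big\}.$$

This quantity is nonnegative and subadditive under tensor products.

**Theorem 8 (Reverse Shannon theorem with QSI).** *Let $Q$ and $E$ be real numbers.*

*(a) A feedback simulation of rates $(Q,E)$ exists if and only if*

$$Q\ge\tfrac12I(R;B'|B)_\psi\qquad\text{and}\qquad Q+E\ge H(B'|B)_\psi .$$

*(b) A non-feedback simulation of rates $(Q,E)$ exists if and only if*

$$Q\ge\lim_{k\to\infty}\frac1k\inf_VJ_E\big(V\psi^{\otimes k}V^\dagger\big),\tag{6}$$

*where $V$ ranges over isometries $G^k\to G_AG_B$.*

By subadditivity, the limit in (6) is also the infimum over $k$. Thus (6) describes the closure of the union of the regions $kQ\ge J_E(V\psi^{\otimes k}V^\dagger)$, which are the regions listed in [1].

All the remaining converses rest on one calculation. Given any protocol, replace the encoder and decoder by isometric extensions. The final state $\omega$ is then pure on $R^nB^nB'^nG_AG_BLL'$, where $G_B$ is Bob's environment and $G_A$ is everything Alice retains apart from $L$.

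Bob's final system $Z=B^nB'^nG_BL'$ is an isometric image of $B^nKW$. The encoder does not change the state of $R^nB^nK$, in which $K$ is independent of $R^nB^n$. Removing $W$ changes any entropy by at most $\log|W|$. Hence

$$H(Z)_\omega\le nH(B)_\phi+\log|K|+\log|W|,\tag{7}$$

$$H(R^n|Z)_\omega\ge nH(R|B)_\phi-2\log|W|.\tag{8}$$

The environment of a channel need not have dimension larger than the product of the input and output dimensions. For protocols of finite rates, we may therefore take all systems to have dimension $2^{O(n)}$. This remains true if we pad $G_B$ with unused dimensions so that Lemma 1 yields isometries below, and we do so.

**Lemma 9.** *Suppose that protocols of rates $(Q,E)$ satisfy $\omega\approx\tau\otimes\Phi_{LL'}$, where $\tau$ is pure and $\tau_{R^nB^n}=\phi_{RB}^{\otimes n}$. Then $J_E(\tau)\le nQ+o(n)$.*

**Proof.** By Lemma 3, (7) and (8) hold for $\tau\otimes\Phi_{LL'}$ up to $o(n)$. For that state they read

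$$H(B'^nG_B|B^n)_\tau\le\log|W|+\log\frac{|K|}{|L|}+o(n),$$

$$I(R^n;B'^nG_B|B^n)_\tau\le2\log|W|+o(n).$$

The definition of the rates gives the claim. ∎

**Proof of Theorem 8.** For achievability we may assume strict inequalities, since the achievable pairs form a closed set. In (a), Alice applies $U$ to each copy. She then transfers $C=B'$ by Theorem 7, keeping $G$. In (b), she applies $VU^{\otimes k}$ to each block of $k$ copies and transfers $C=B'^kG_B$, keeping $G_A$. Theorem 7, with rates $(kQ,kE)$ per block, permits this whenever $kQ>J_E(V\psi^{\otimes k}V^\dagger)$. The parties then discard $G_A$ and $G_B$.

For the converse in (b), the pure states $\omega$ and $\psi^{\otimes n}\otimes\Phi_{LL'}$ have asymptotically equal marginals on $R^nB^nB'^nLL'$. Lemma 1 gives isometries $V:G^n\to G_AG_B$ with

$$\omega\approx V\psi^{\otimes n}V^\dagger\otimes\Phi_{LL'} .$$

Lemma 9 now gives (6).

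For the converse in (a), write $G_A=G^nG'$. The target state is pure, so Lemma 1 gives pure states $\xi_{G'G_B}$ with $\omega\approx\psi^{\otimes n}\otimes\xi\otimes\Phi_{LL'}$. By Lemma 9,

$$nQ+o(n)\ge J_E(\psi^{\otimes n}\otimes\xi)=\max\Big\{\tfrac n2I(R;B'|B)_\psi,\ \ nH(B'|B)_\psi+H(G_B)_\xi-nE\Big\}.$$

Since $H(G_B)_\xi\ge0$, both inequalities follow. ∎

### C. Rate Distortion with Quantum Side Information

As in [1], the codes in the rest of this section must leave the reference and the side information asymptotically undisturbed:

$$\omega_{R^nB^n}\approx\phi_{RB}^{\otimes n}.\tag{9}$$

Let $R^q_{qsi}$ be the rate distortion function for such codes without shared entanglement. For a channel $\mathcal N:A^k\to B'^k$, put

$$I_p(\mathcal N)=\inf_UJ_0\big(U\phi^{\otimes k}U^\dagger\big),$$

where $U:A^k\to B'^kG_AG_B$ ranges over isometric extensions of $\mathcal N$ with the environment split into two parts. Let $f_p$ be the function (2) for the cost $I_p$.

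**Theorem 10.** *Under condition (9), $R^q_{qsi}(D)=f_p(D^+)$ for all $D\ge0$. This equals $f_p(D)$ if $D\ne D_0$, and for every $D\ge0$ if distortion is measured by entanglement fidelity.*

**Proof.** Fix $\mathcal N$ on $k$ copies with $\bar d(\mathcal N)\le D$, and run the protocol of Theorem 8(b) on blocks, with $E=0$. By Theorem 7 it uses no initial entanglement. At any rate above $I_p(\mathcal N)/k$, its output on $m$ blocks is $\approx\mathcal N(\phi^{\otimes k})^{\otimes m}$. This gives (9) and the distortion bound. Hence $R^q_{qsi}\le f_p$, and right-continuity gives $R^q_{qsi}(D)\le f_p(D^+)$.

Conversely, let codes achieve $(Q,D)$, and dilate them as in Section VI-B. By (9) and Lemma 1, there are isometries $U:A^n\to B'^nG_AG_B$ with $\omega\approx U\phi^{\otimes n}U^\dagger$. Tracing out $G_AG_B$ turns $U$ into a channel $\mathcal N_n$ with $\bar d(\mathcal N_n)\le D+o(1)$. Lemma 9 gives $I_p(\mathcal N_n)\le nQ+o(n)$. Thus $f_p(D+\eta)\le Q$ for every $\eta>0$.

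The last sentence of the theorem follows from Lemma 4 and the Appendix. ∎

### D. Entanglement-Assisted Rate Distortion with Quantum Side Information

Now allow shared entanglement of unrestricted dimension, and call the rate distortion function $R^q_{ea,qsi}$.

**Theorem 11.** *Under condition (9), for all $D\ge0$,*

$$R^q_{ea,qsi}(D)=\frac12\ \min_{\mathcal N_{A\to B'}:\ \bar d(\mathcal N)\le D}I(R;B'|B)_{\mathcal N(\phi)} .$$

**Proof.** Achievability is Theorem 8(a) with $E$ large. For the converse, note that (8) required no bound on $|K|$. Combined with strong subadditivity and (1), it gives

$$\frac2n\log|W|\ge H(R|B)_\phi-H(R|BB')_{\bar\omega}.$$

The states $\bar\omega$ lie in a fixed compact set, so a subsequence converges to some $\omega^*$. By (9), $\omega^*_{RB}=\phi_{RB}$. Lemma 1 then gives $\omega^*=\mathcal N(\phi)$ for a channel $\mathcal N$, and $\bar d(\mathcal N)\le D$. Passing to the limit yields $2Q\ge I(R;B'|B)_{\mathcal N(\phi)}$. ∎

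## VII. Conclusion

We have proved the reverse Shannon theorem with QSI for tensor-power inputs without assuming state redistribution or decoupling. The only random-coding estimate is Lemma 6, and the converse comes from the two bounds (7) and (8). The rate distortion theorems with QSI follow from the same ingredients.

We leave open whether $f_F$ and $f_p$ are right-continuous at $D_0$ for every distortion observable. By Theorems 5 and 10, this is exactly what is needed for the regularized formulas of [1] to hold at that point without a right limit.

## Appendix: Zero Distortion for Entanglement Fidelity

Let $\Delta=\mathbb 1-\phi$. We show that $f(0^+)\ge f(0)$ for $f=f_F$ and $f=f_p$. The reverse inequality is monotonicity.

If $\omega=\mathcal N(\phi^{\otimes k})$ has distortion at most $D$, then $\|\bar\omega-\phi\|_1\le2\sqrt D$. Also $H(R|AB)_\phi=-H(R)_\phi$. By (1) and continuity of entropy in fixed dimension,

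$$-H(R^k|B^kB'^k)_\omega\ge k\big(H(R)_\phi-\gamma\big),\tag{10}$$

where $\gamma=\gamma(D)\ge0$ is independent of $k$ and $\mathcal N$, and tends to zero with $D$.

When $B$ is trivial, concavity of conditional entropy gives $E_F(\omega)\ge-H(R^k|B'^k)_\omega$. So $f_F(0^+)\ge H(R)_\phi$. This is the cost of the identity channel, and hence is at least $f_F(0)$.

For $f_p$, take any split of the environment and put $Z=B^kB'^kG_B$. Nonnegativity of entropy, strong subadditivity and (10) give

$$H(Z)\ge-H(R^k|Z)\ge k\big(H(R)_\phi-\gamma\big).$$

For the pure state $\phi$ we have $H(A|B)=H(R)-H(B)$ and $I(R;A|B)=H(R|B)+H(R)$. It follows that

$$H(B'^kG_B|B^k)\ge k\big(H(A|B)_\phi-\gamma\big),\qquad I(R^k;B'^kG_B|B^k)\ge k\big(I(R;A|B)_\phi-\gamma\big).$$

Therefore $f_p(0^+)\ge\max\{\tfrac12I(R;A|B)_\phi,\,H(A|B)_\phi\}\ge I_p(\mathrm{id})\ge f_p(0)$. ∎
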